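\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{indentfirst}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ek}{\mathcal{E}_{\kappa}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\bf Fractional Poisson random sum: A short proof of its normal variance mixture limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sum of $N$ independent and identically distributed random variables with mean zero and unit variance, where $N$ is independent of the summands and has a fractional Poisson (FP) distribution with parameters $\nu>0$ and $\kappa\in(0,1]$. Oliveira, Barreto-Souza and Silva (2021) showed that, for fixed $\kappa$, this sum divided by $\sqrt{\nu}$ converges weakly to the Normal-Mittag-Leffler law as $\nu\to\infty$. We give a three-step proof that starts from the renewal definition of $N$. A single positive stable variable generates the laws of all the arrival times, and this turns $N$ into a Poisson process evaluated at a random multiple of $\nu$. The limit then follows from the law of large numbers and the ordinary central limit theorem. The two generating function formulas that the earlier short proofs take from the literature are obtained along the way.

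\medskip
\noindent{\bf Keywords:} Fractional Poisson distribution; Mittag-Leffler distribution; Random summation; Stable law; Weak convergence.
\end{abstract}

\section{Introduction}\label{intro}

The total claim on an insurer, the workload brought to a queue and the daily change of a stock price are all sums whose number of terms is itself random; \citet{gk} give an account of the theory and of its uses. Given independent and identically distributed ({\it i.i.d.}) random variables $W_1,W_2,\ldots$ and a count $N$ independent of them, the object of interest is
\begin{equation}\label{random_sum}
S_N=\sum_{j=1}^{N}W_j,\qquad S_0=0.
\end{equation}
Suppose that the summands are centered and have finite positive variance. As the mean of $N$ grows, the rescaled sum is asymptotically normal if $N$ is Poisson, and asymptotically Laplace if $N$ is geometric. Mixed Poisson counts lead to other normal variance mixtures; see for instance \citet{olietal2020}.

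This note concerns \eqref{random_sum} when $N$ has the fractional Poisson (FP) distribution of \citet{repsai2000} and \citet{l}, with parameters $\nu>0$ and $\kappa\in(0,1]$. For summands with mean zero and unit variance, \citet[Proposition 2.1]{obs} proved that $S_N/\sqrt{\nu}$ converges weakly, as $\nu\to\infty$, to a normal variance mixture with Mittag-Leffler mixing distribution. They named it the Normal-Mittag-Leffler (NML) law. Our goal is a simpler proof of this result under the same hypotheses.

Several routes to the limit are known. \citet{obs} insert the characteristic function of $W_1$ into the probability generating function of $N$, apply L'H\^opital's rule twice and conclude by L\'evy's continuity theorem. \citet[Proposition 3.2]{bm} shorten the calculation by a Taylor expansion of moment generating functions, assuming light-tailed summands. Both arguments rest on two quoted formulas. The first is the generating function of $N$, which is obtained by solving a fractional Kolmogorov-Feller equation \citep{l}, by Laplace inversion in time, or by subordination. The second is the representation of the Mittag-Leffler function as a Laplace transform, proved by \citet{pol1948} through contour integration. For $\kappa<1$ the limit also belongs to the general theory of continuous-time random walks; see \citet{kot1995} and \citet{ms2004}.

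Our proof quotes neither formula. It uses one positive stable random variable and one ordinary Poisson process, and it involves no fractional calculus, no inversion of a transform and no expansion of a characteristic function. The closest earlier work is that of \citet[Theorem 2.2]{mnv}, who identify the whole FP process with a Poisson process run by an inverse stable subordinator. Only one marginal distribution matters here, so the subordinator and its inverse can be replaced by a single random variable. The distributional identities that we use are classical. We prove each of them and credit them in Remark \ref{credit}. The contribution of this note is the short, complete argument that they form together.

Section \ref{sec:FPRS} recalls the FP distribution, then states and proves the limit theorem. Section \ref{sec:related} records two by-products of the proof. The Appendix, included for completeness, constructs the stable variable and checks the series for the Mittag-Leffler density.

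\section{Fractional Poisson random sum: Convergence}\label{sec:FPRS}

We first fix the definition of the count $N$ and then turn to the weak limit. Throughout, $\kappa\in(0,1]$ is fixed and $\eqd$ stands for equality in distribution.

\subsection{Fractional Poisson distribution}

The Mittag-Leffler function is the everywhere convergent series
\begin{equation*}
\Ek(z)=\sum_{m=0}^{\infty}\frac{z^m}{\Gamma(\kappa m+1)}.
\end{equation*}
For $\nu>0$, take {\it i.i.d.} waiting times $\Delta_1,\Delta_2,\ldots$ with
\begin{equation}\label{waiting}
P(\Delta_1>t)=\Ek(-\nu t^{\kappa}),\quad t\geq0,
\end{equation}
and let $T_n=\Delta_1+\cdots+\Delta_n$, with $T_0=0$. The FP process is the renewal process
\[
N_{\nu,\kappa}(t)=\max\{n\geq0:T_n\leq t\}.
\]
We write $N\sim\mbox{FP}(\nu,\kappa)$ when $N\eqd N_{\nu,\kappa}(1)$, that is, when
\begin{equation}\label{def_fp}
P(N\geq n)=P(T_n\leq1),\quad n\geq1.
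\end{equation}
Equations \eqref{waiting} and \eqref{def_fp} are all that we assume about the FP law.

\subsection{Weak limit}

The (type 2) Mittag-Leffler distribution $\mbox{ML}(\kappa)$ is the law of a positive random variable $U$ with
\begin{equation}\label{mgf}
E(e^{sU})=\Ek(s),\quad s\in\mathbb{R}.
\end{equation}
At most one law satisfies \eqref{mgf}, and Step 1 below exhibits it. It is the point mass at $1$ when $\kappa=1$. For $\kappa<1$, its density is given in the Appendix.

Besides the strong law of large numbers and the central limit theorem, we use two textbook facts \citep[Sections XIII.1 and XIII.6]{feller}. A distribution on $[0,\infty)$ is determined by its Laplace transform, and there is a random variable $Q>0$, called positive stable, such that
\begin{equation}\label{stable}
E(e^{-\lambda Q})=e^{-\lambda^{\kappa}},\quad\lambda\geq0.
\end{equation}
For $\kappa=1$, this is just $Q=1$.

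\begin{proposition}[\citealp{obs}]\label{main}
Fix $\kappa\in(0,1]$. Let $N\sim\mbox{\rm FP}(\nu,\kappa)$, and let $W_1,W_2,\ldots$ be i.i.d. and independent of $N$, with $E(W_1)=0$ and $\mbox{\rm Var}(W_1)=1$. Then:

\medskip
\noindent (i) as $\nu\to\infty$,
\[
\widetilde S_\nu\equiv\frac{1}{\sqrt{\nu}}\sum_{j=1}^{N}W_j\overset{d}{\longrightarrow}Y,
\qquad\mbox{where}\quad E(e^{isY})=\Ek\left(-\frac{s^2}{2}\right),\quad s\in\mathbb{R};
\]

\noindent (ii) $Y\eqd\sqrt{U}Z$, with $U\sim\mbox{\rm ML}(\kappa)$ and $Z\sim N(0,1)$ independent.
\end{proposition}

\begin{proof}
Let $\Pi$ be a Poisson process of rate one. Its $n$-th arrival time $A_n$ is a sum of $n$ independent standard exponential variables. Take $\Pi$, $Q$, $Z$ and $\{W_j\}$ independent, and put $U=Q^{-\kappa}$.

\medskip
\noindent{\it Step 1: $U\sim\mbox{\rm ML}(\kappa)$.} By \eqref{stable}, for $x\geq0$,
\[
P(A_1^{\kappa}U>x)=P(A_1>x^{1/\kappa}Q)=E\big(e^{-x^{1/\kappa}Q}\big)=e^{-x}.
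\]
Thus $A_1^\kappa U$ is standard exponential, and its $m$-th moment is $\Gamma(\kappa m+1)E(U^m)=m!$. Summing the absolutely convergent series $\sum_m s^mE(U^m)/m!$ gives \eqref{mgf}.

\medskip
\noindent{\it Step 2: $N\eqd\Pi(\nu U)$.} Let $V_n=(A_n/\nu)^{1/\kappa}Q$. By Step 1,
\[
P(V_1>t)=P(A_1>\nu t^{\kappa}U)=E\big(e^{-\nu t^{\kappa}U}\big)=\Ek(-\nu t^{\kappa}),
\]
so $V_1\eqd\Delta_1$. Conditioning on $A_n$ and using \eqref{stable}, we get, for $\lambda\geq0$,
\[
E\big(e^{-\lambda V_n}\big)=E\big(e^{-\lambda^{\kappa}A_n/\nu}\big)
=\left\{E\big(e^{-\lambda^{\kappa}A_1/\nu}\big)\right\}^n
=\left\{E\big(e^{-\lambda V_1}\big)\right\}^n=E\big(e^{-\lambda T_n}\big).
\]
Hence $V_n\eqd T_n$, and \eqref{def_fp} becomes
\[
P(N\geq n)=P(V_n\leq1)=P(A_n\leq\nu U)=P(\Pi(\nu U)\geq n),\quad n\geq1.
\]

\medskip
\noindent{\it Step 3: the limit.} The law of $\widetilde S_\nu$ depends on $N$ only through its distribution, so we may take $N=\Pi(\nu U)$ for every $\nu$. By the strong law of large numbers, $N/\nu\to U>0$ almost surely. Given $(\Pi,U)$, the index $N$ is non-random and tends to infinity, so the central limit theorem yields, conditionally,
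\[
\widetilde S_\nu=\sqrt{\frac{N}{\nu}}\;\frac{S_N}{\sqrt{N}}\overset{d}{\longrightarrow}\sqrt{U}Z.
\]
In other words, $E\{g(\widetilde S_\nu)\mid\Pi,U\}\to E\{g(\sqrt{U}Z)\mid U\}$ almost surely for each bounded continuous $g$. Bounded convergence removes the conditioning, so $\widetilde S_\nu$ converges in distribution to $Y=\sqrt{U}Z$. Finally, $E(e^{isY})=E(e^{-s^2U/2})=\Ek(-s^2/2)$ by Step 1. This proves both (i) and (ii).
\end{proof}

\begin{remark}\label{credit}
The exponential identity in Step 1 is due to \citet{ss1977}. The link between $Q^{-\kappa}$ and $\Ek$ goes back to Feller and Pollard; see \citet{pol1948} and \citet[Section XIII.8]{feller}. The identity $T_n\eqd V_n$ is contained in the work of \citet{p}, and \citet{cahetal2010} use the case $n=1$ to simulate the waiting times. The conclusion of Step 2 appears in \citet{bo2009} and \citet{mnv}. Step 3 is the conditioning argument behind the classical limit theorems for independent random indices \citep{rob1948,dob1955}.
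\end{remark}

\begin{remark}
The arguments of \citet{obs} and \citet{bm} begin with \eqref{mgf} and with formula \eqref{pgf} below already in hand. If these are granted, Step 1 is unnecessary and Step 2 reduces to the line $E(z^{\Pi(\nu U)})=\Ek(\nu(z-1))=E(z^N)$, $0\leq z\leq 1$. Our proof is then the single paragraph of Step 3. Steps 1 and 2 replace the derivations of the two quoted formulas.
\end{remark}

\begin{remark}
The central limit theorem is applied only to sums with a non-random number of terms. A reader who prefers characteristic functions can avoid it. If $\varphi$ is the characteristic function of $W_1$, then $\varphi(x)=1-x^2/2+o(x^2)$ as $x\to0$, and Step 2 gives
\[
E\big(e^{is\widetilde S_\nu}\mid U\big)=\exp\big\{\nu U\big(\varphi(s/\sqrt{\nu})-1\big)\big\}\longrightarrow e^{-s^2U/2}.
\]
Bounded convergence and L\'evy's continuity theorem then complete the proof.
\end{remark}

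\section{Related problems}\label{sec:related}

Two further known facts can be read off from the proof: the mixed Poisson form of the FP law, and a limit theorem for more general summands.

\subsection{Mixed Poisson representation for the FP law}

\citet[Corollary 5.1]{obs} present the mixed Poisson representation as a by-product of their limit theorem. In our argument it comes first, and it holds at each fixed time.

\begin{corollary}
Let $\nu>0$ and $\kappa\in(0,1]$, and let $U\sim\mbox{\rm ML}(\kappa)$ be independent of the rate-one Poisson process $\Pi$. For each fixed $t>0$, we have $N_{\nu,\kappa}(t)\eqd\Pi(\nu t^{\kappa}U)$ and
\begin{equation}\label{pgf}
E\big(z^{N_{\nu,\kappa}(t)}\big)=\Ek\big(\nu t^{\kappa}(z-1)\big),\quad 0\leq z\leq 1.
\end{equation}
\end{corollary}

\begin{proof}
Step 2 gives $P(T_n\leq t)=P(V_n\leq t)=P(A_n\leq\nu t^{\kappa}U)$, which is the first claim. Conditioning on $U$, the left side of \eqref{pgf} equals $E(e^{\nu t^{\kappa}(z-1)U})$, and \eqref{mgf} applies.
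\end{proof}

For $\kappa<1$, the identity does not extend to the processes. Indeed, $E(T_1/T_2)=1/2$ by symmetry. The jump times of $t\mapsto\Pi(\nu t^\kappa U)$ are the $V_n$, and $V_1/V_2=(A_1/A_2)^{1/\kappa}$ has mean $\kappa/(1+\kappa)$ because $A_1/A_2$ is uniform on $(0,1)$. The joint laws are therefore different, and an identity of processes calls for the time change of \citet{mnv}.

\subsection{Dependent and heavy-tailed summands}

The summands enter Step 3 only through the convergence of $S_n/\sqrt{n}$. The same proof therefore gives the following instance of the transfer principle of \citet{dob1955}.

\begin{corollary}
Fix $\kappa\in(0,1]$ and $H>0$. Let $\{S_n\}_{n\geq0}$ be any sequence of real random variables, independent of $N\sim\mbox{\rm FP}(\nu,\kappa)$, such that $S_n/n^H$ converges in distribution to $X$. Then $S_N/\nu^H$ converges in distribution to $U^HX$ as $\nu\to\infty$, where $U\sim\mbox{\rm ML}(\kappa)$ is independent of $X$.
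\end{corollary}

\begin{proof}
Repeat Step 3 with the factorization $S_N/\nu^H=(N/\nu)^H\,S_N/N^H$.
\end{proof}

\section*{Appendix}

Let $0<\kappa<1$. We include two classical verifications, so that neither the existence of $Q$ nor the density of $U$ has to be taken on trust.

\medskip
\noindent{\bf Existence of $Q$.} Let $B_1<B_2<\cdots$ be the arrival times of a rate-one Poisson process. Put $c=\Gamma(1-\kappa)$ and $Q=\sum_{n\geq1}(cB_n)^{-1/\kappa}$. Since $B_n/n\to1$, we have $0<Q<\infty$ almost surely. Campbell's formula \citep[Section 3.2]{kingman} states that $E(e^{-\sum_n h(B_n)})=\exp\{-\int_0^\infty(1-e^{-h(x)})dx\}$ for measurable $h\geq0$. The substitution $y=(cx)^{-1/\kappa}$ and an integration by parts give, for $\lambda>0$,
\[
-\log E(e^{-\lambda Q})=\int_0^\infty\big(1-e^{-\lambda(cx)^{-1/\kappa}}\big)dx
=\frac1c\int_0^\infty\lambda e^{-\lambda y}y^{-\kappa}dy=\lambda^{\kappa}.
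\]

\medskip
\noindent{\bf Density of $U$.} \citet{obs} describe $\mbox{ML}(\kappa)$ both by \eqref{mgf} and by the density
\[
f_\kappa(u)=\frac{1}{\pi\kappa}\sum_{j=1}^{\infty}\frac{(-1)^{j-1}}{j!}\sin(\pi\kappa j)\Gamma(\kappa j+1)u^{j-1}
=\sum_{j=1}^{\infty}\frac{(-u)^{j-1}}{(j-1)!\,\Gamma(1-\kappa j)},\quad u>0,
\]
where the second form comes from the reflection formula. The proof of Proposition \ref{main} uses only \eqref{mgf}. That the two descriptions agree is due to \citet{pol1948}, and here is the usual check.

Choose $\theta\in(\pi/2,\pi)$ with $\kappa\theta<\pi/2$. Let the contour $C$ come from infinity along $\arg w=-\theta$, follow the unit circle through $w=1$, and leave along $\arg w=\theta$. Hankel's formula reads $1/\Gamma(z)=(2\pi i)^{-1}\int_Ce^ww^{-z}dw$ for all complex $z$. Since $e^{\mathrm{Re}\,w+u|w|^\kappa}$ is integrable along $C$, we may sum under the integral sign to obtain
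\[
f_\kappa(u)=\frac{1}{2\pi i}\int_Ce^{w-uw^{\kappa}}w^{\kappa-1}dw.
\]
On $C$ we have $|w|\geq1$ and $\mathrm{Re}\,w^\kappa\geq\delta\equiv\cos(\kappa\theta)\in(0,1)$. Thus $|f_\kappa(u)|$ is at most a constant times $e^{-\delta u}$. For real $s$ with $|s|<\delta$, Fubini's theorem gives
\[
\int_0^\infty e^{su}f_\kappa(u)du=\frac{1}{2\pi i}\int_C\frac{e^ww^{\kappa-1}}{w^{\kappa}-s}dw
=\sum_{m=0}^\infty\frac{s^m}{2\pi i}\int_Ce^ww^{-\kappa m-1}dw=\Ek(s).
\]
By Step 1, the finite measures $f_\kappa^+(u)du$ and $P(U\in du)+f_\kappa^-(u)du$ have the same finite moment generating function on $(-\delta,\delta)$. They therefore coincide, and $U$ has density $f_\kappa$.

\end{document}
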